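\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Ac}{{\cal A}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\phiv}{\boldsymbol{\phi}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Fv}{\mathbf{F}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Tv}{\mathbf{T}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Yvh}{\hat{\mathbf{Y}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dall}{\Delta_{\rm all}}
\newcommand{\Dlast}{\Delta_{\rm last}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}

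\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Additive Representation with Small Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive code represents a signal by a sum of atoms, one from each of
several dictionaries of size $M$. We ask how large $M$ must be for such a
code to approach the distortion rate function of a white Gaussian source,
when the dimension, the dictionaries, and the encoder are unrestricted. If
every partial sum must be a good representation, as in additive successive
refinement, the optimal gap is of order exactly $1/\log M$. If only the
full sum must be good, the optimal gap lies between two negative powers of
$M$, whose exponents agree to first order at low rates. Refinability thus
costs an exponential increase in dictionary size, and among refinable
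additive codes greedy encoding is optimal up to a factor $\log\log M$.
Along the way, we show that the redundancy of any additive code is at
least the sum of the error probabilities of its dictionaries used as
Gaussian channel codes.
\end{abstract}

\section{Introduction and Main Results}

Consider storing a signal of dimension $n$ as a sum of $k$ vectors
({\em atoms}), each taken from its own {\em dictionary} of size $M$. The
decoder keeps only $kM$ vectors, yet it can produce $M^k$ representations.
This structure is known as multistage or residual
quantization~\cite{JG}, additive quantization~\cite{BL}, or sparse
regression coding~\cite{VJT}. Its partial sums also provide coarser
representations from fewer bits, a feature now used to store one neural
network at several precisions~\cite{BCK}.

Jeong and Kim~\cite{JK} showed that nothing is lost when $M$ is
exponential in $n$. If one repeatedly subtracts the nearest atom, using
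copies of one dictionary with scales fixed in advance, then every partial
sum attains the Gaussian distortion rate function. This gives a short proof
that Gaussian sources are successively refinable~\cite{EC}, and additively
so~\cite{TR}. They name the size of the dictionary as a caveat, and three
questions remain.
\begin{enumerate}
\item How large must the dictionaries be for all partial sums to come
within a given gap of Shannon's limit?
\item Can an encoder that chooses all atoms jointly, with dictionaries
designed for it, do much better than the greedy one?
\item How much is saved if only the full sum has to be good?
\end{enumerate}

To be precise, fix a rate $R>0$. Logarithms are natural and
$[j]=\{1,\ldots,j\}$. Given $n$ and $M$, put
\[
m=\log M,\qquad k=\lfloor nR/m\rfloor,\qquad D_j=e^{-2jm/n}.
\]
An {\em additive code} consists of dictionaries
$\Cc_i=(\phiv_i(1),\ldots,\phiv_i(M))$ in $\Real^n$, $i\in[k]$, and an
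arbitrary, possibly randomized, encoder that maps the signal
$\Yv\sim N(0,I_n)$ to indices $S=(S_1,\ldots,S_k)$. Its partial sums,
errors, and distortions are
\[
\Yvh_j=\sum_{i\le j}\phiv_i(S_i),\qquad \Zv_j=\Yv-\Yvh_j,\qquad
d_j=\frac1n\E\|\Zv_j\|^2 .
\]
Shannon's converse states that an estimate of $\Yv$ with entropy $H$ has
distortion at least $e^{-2H/n}$. Hence $d_j\ge D_j$, and we define the
optimal gaps
\[
\Dall(n,M)=\inf\,\max_{j\le k}\Bigl(\frac{d_j}{D_j}-1\Bigr),\qquad
\Dlast(n,M)=\inf\Bigl(\frac{d_k}{D_k}-1\Bigr),
\]
where the infima are over all additive codes. Our first result answers the
first two questions.

\begin{theorem}\label{thm:all}
For every $R>0$ there are $c,C,n_0>0$ such that, for all $n\ge n_0$ and
$2\le M\le e^{\sqrt n}$,
\[
\frac{c}{\log M}\le \Dall(n,M)\le\frac{C}{\log M}.
\]
\end{theorem}
\medskip

A gap $\e$ therefore requires $M=e^{\Theta(1/\e)}$, however large the
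dimension. Equivalently, each stage of additive refinement wastes a
constant number of nats on average. Greedy encoding is known to achieve a
gap $O(\log\log M/\log M)$~\cite{VST,NW}. Joint encoding removes the factor
$\log\log M$, and no design improves the order further.

The theorem also determines the best stage size when the index stream may
be cut at any point. After $t$ nats the decoder holds $\lfloor t/m\rfloor$
complete indices.

\begin{corollary}\label{cor}
The infimum, over all $M$ and all additive codes, of
$\sup_{0\le t\le nR}\,(d_{\lfloor t/m\rfloor}e^{2t/n}-1)$ is of order
$n^{-1/2}$.
\end{corollary}
\medskip

Indeed, for $m\le\sqrt n$ the lower bound is Theorem~\ref{thm:all}. For
$m>\sqrt n$ it follows by taking $t=\sqrt n$. The choice
$M=\lfloor e^{\sqrt n}\rfloor$ gives the upper bound. Read bit by bit, this
code is a nonadditive refinement code with binary stages and vanishing gap.
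So the lower bound in Theorem~\ref{thm:all} is due to additivity.

The answer is very different when the partial sums are ignored. Let
\[
v=\frac{1-e^{-2R}}{2R}<1<u=\frac{e^{2R}-1}{2R},
\]
\[
\alo=\begin{cases}(1-v)^2/(4v),& v\ge 1/3,\\ 1-2v,& v<1/3,\end{cases}
\qquad\quad
\ahi=\ahi(u)=\begin{cases}(\sqrt u-1)^2,& u\le4,\\ u/2-1,& u>4.\end{cases}
\]

\begin{theorem}\label{thm:last}
For every $R,\e>0$, every $M\ge M_0(R,\e)$, and every $n\ge n_0(R,\e,M)$,
\[
M^{-\ahi-\e}\le\Dlast(n,M)\le M^{-\alo+\e}.
\]
As $R\to0$, both exponents equal $R^2/4+O(R^3)$.
\end{theorem}
\medskip

A dictionary size polynomial in the inverse gap is thus necessary and
sufficient for the full sum, whereas refinability needs an exponential one.
We do not determine the exact exponent at a fixed rate; at one bit per
sample, $\alo\approx0.097$ and $\ahi\approx0.222$. We also do not determine
the constant in Theorem~\ref{thm:all}. The encoders behind both upper
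bounds use exhaustive search.

The closest earlier work is on sparse regression codes. With optimal
encoding, these attain the distortion rate function when $M$ is a large
enough power of $k$~\cite{VJT,VT}. The upper bound in
Theorem~\ref{thm:last} uses the same random dictionaries, but keeps $M$
fixed and quantifies the gap. Finite-blocklength results for successive
refinement~\cite{VF,NIW} concern codes without the additive constraint.
The lower bounds for sparse representation in~\cite{FRGR,AT,JK,MM} count
the available supports. With fixed coefficients, counting gives only
$d_j\ge D_j$. We know of no earlier lower bound on either gap that covers
all additive codes and remains positive as $n\to\infty$.

The two converses are therefore the main contribution. The one in
Theorem~\ref{thm:last} comes from an inequality between additive source
codes and multiple access codes. The one in Theorem~\ref{thm:all} shows
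that, if all partial sums were too good, deleting a well-chosen half of the
recent atoms would beat Shannon's bound.

Section II proves the two upper bounds. Section III develops the link with
multiple access channels. Section IV proves the two lower bounds.

\section{Random Additive Representation}

In this section $c,C$ denote positive constants that depend only on $R$,
and $m$ and $n$ are large. We plant a good representation in random
dictionaries, show that this does not change their law too much, and finish
by concentration. The general method is familiar from random
graphs~\cite{Frieze,AC}. To keep the loss small, we leave the components of
the atoms along the signal unchanged.

\subsection{A covering lemma}

Fix numbers $0<v_i\le1-m^{-1/2}$. Put $p_i=2v_im/n$ and
$p_A=\sum_{i\in A}p_i$, and assume $p_{[k]}\le1-D_k$. Under the {\em null
law}, the atoms $\phiv_i(s)\sim N(0,p_iI_n)$ are independent. Write the
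first coordinate of $\phiv_i(s)$ as $\sqrt{p_i}\,g_{is}$, and let
\[
\beta_i=\sqrt{2v_im},\qquad
w_i(s)=\frac{e^{\beta_ig_{is}}}{\sum_{s'}e^{\beta_ig_{is'}}}.
\]
Draw $S_i\sim w_i$ independently, and set $\omega_i=\log w_i(S_i)$ and
$q_i=\E e^{\omega_i}$.

\begin{lemma}\label{lem:w}
We have $\E g_{iS_i}=\beta_i(1-q_i)$, $\E(g_{iS_i}-\beta_i)^2\le5$, and
$\E\omega_i\le-(1-v_i)m$. Moreover, with $\ell\sim N(v_im,2v_im)$,
\begin{align}
\E e^{\theta\omega_i}&\le17M^{-\theta+v_i\theta(1+\theta)},
 &&|\theta|\le1,\label{eq:w1}\\
\E e^{\theta\omega_i}&\le16\,\E e^{-\theta|\ell-m|}+M^{-2},
 &&0\le\theta\le1.\label{eq:w2}
\end{align}
\end{lemma}

\begin{IEEEproof}
The first identity is Gaussian integration by parts. Regard $q_i$ as a
function $q(\beta)$ of $\beta=\beta_i$, and let
$f(\beta)=\log\sum_se^{\beta g_{is}}$. Since $f$ is convex,
$q(\beta)=\E e^{f(2\beta)-2f(\beta)}$ is nondecreasing. Integrating
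$\E f'(\beta)=\beta(1-q(\beta))$ gives
$\E f(\beta)\ge m+\beta^2(1-q(\beta))/2$. Hence
$\E\omega_i=\E[\beta f'(\beta)-f(\beta)]\le\beta^2/2-m$.

Put $\ell_s=\beta g_{is}-\beta^2/2$ and $\Sigma=\sum_se^{\ell_s-m}$. The
terms with $\ell_s\le v_im$ are each at most $e^{-\sqrt m}$ and have total
mean $1/2$. By Chernoff's bound, $\Sigma<1/4$ has probability at most
$\exp(-e^{\sqrt m}/16)\le M^{-3}$. Outside this event,
$w_i(s)\le4\min(1,e^{\ell_s-m})$. Thus
\[
\E e^{\theta\omega_i}=\E\sum_sw_i(s)^{1+\theta}
\le16M\,\E\min(1,e^{\ell_1-m})^{1+\theta}+M^{-2}.
\]
Tilting by $e^{\ell_1}$ turns the law of $\ell_1$ into that of $\ell$,
which yields \eqref{eq:w1} and \eqref{eq:w2}. The same tilt, with
Cauchy--Schwarz on the exceptional event, gives
$\E(g_{iS_i}-\beta)^2\le4+CmM^{-1/2}$.
\end{IEEEproof}
\medskip

Let $\bv_i\in\Real^{n-1}$ consist of the other coordinates of
$\phiv_i(S_i)$. Under the {\em planted law}, we redraw the $\bv_i$,
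independently of everything else, as centered Gaussian vectors with
$\E\,\bv_i\bv_l^T=(p_i1_{\{i=l\}}-p_ip_l)I_{n-1}$. These are increments of
a Brownian bridge on $[0,1]$. Write $\bv_A=\sum_{i\in A}\bv_i$. The planted
density of $(\bv_i)_{i\in A}$ relative to the null law is $e^{L_A}$, where
\[
L_A=-\frac{n-1}2\log(1-p_A)-\frac{\|\bv_A\|^2}{2(1-p_A)} .
\]
Define
\[
\pi_A=\prod_{i\in A}e^{\omega_i}\prod_{i\notin A}(1-e^{\omega_i}),\qquad
\Xi=\sum_{A\subseteq[k]}\pi_Ae^{L_A},\qquad
T_A=L_A+\sum_{i\in A}\omega_i .
\]
Note that $\sum_A\pi_A=1$ and $\pi_Ae^{L_A}\le e^{T_A}$. Unless stated
otherwise, probabilities now refer to the planted law.

The last term of $L_A$ is $p_A/2$ times a $\chi^2_{n-1}$ variable. So
$\E e^{L_A}=(1-p_A^2)^{-(n-1)/2}$, and with $h(p)=-\log(1-p)-p$,
\begin{equation}\label{eq:L1}
\E L_A=\frac{n-1}2h(p_A),\qquad
\E e^{\theta L_A}\le e^{C\theta np_A^2}\quad(0\le\theta\le1).
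\end{equation}
Up to a constant, $L_A-L_{A'}$ is a sum of $n-1$ independent Gaussian
quadratic forms, each of variance
\[
\sigma^2=\frac{p_A^2+p_{A'}^2}2
-\frac{(p_{A\cap A'}-p_Ap_{A'})^2}{(1-p_A)(1-p_{A'})}
\le\min(1,Cp_{A\triangle A'}).
\]
Diagonalizing the form shows that, for $\theta\ge0$ with $2\theta\sigma<1$,
\begin{equation}\label{eq:L2}
\log\E e^{\theta(L_A-L_{A'})}\le\theta\,\E(L_A-L_{A'})
+\frac{n\theta^2\sigma^2}{2(1-2\theta\sigma)}.
\end{equation}
A Brownian bridge at time $p$ is $1-p$ times a Brownian motion at time
$p/(1-p)$. By Doob's inequality, $\|\bv_{[j]}\|^2$ is within $C\sqrt n$ of
its mean for all $j$, with probability $0.999$. Also, \eqref{eq:w1} with
$\theta=\pm m^{-1/2}$ gives $\mathrm{Var}\,\omega_i\le Cm$. Kolmogorov's
inequality and Lemma~\ref{lem:w} now show that, with probability $0.99$,
for all $j$,
\begin{equation}\label{eq:prefix}
T_{[j]}\le-jm-\frac n2\log(1-p_{[j]})+C\sqrt n .
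\end{equation}

\begin{lemma}[Additive covering lemma]\label{lem:cover}
If $\Xi\le e^{\Lambda}$ with probability at least $3/4$, where
$\Lambda\ge0$, then some additive code satisfies
\[
\sqrt{d_j}\le\sqrt{1-p_{[j]}}+\sum_{i\le k}p_iq_i+C\sqrt{(\Lambda+1)/n}
\qquad\text{for all }j\le k.
\]
\end{lemma}

\begin{IEEEproof}
Let the encoder attain
\[
\Phi(\yv)=\min_{s_1,\ldots,s_k}\ \max_j\Bigl(
\Bigl\|\yv-\sum_{i\le j}\phiv_i(s_i)\Bigr\|-\sqrt{n(1-p_{[j]})}\Bigr).
\]
Take $\yv_0=(\sqrt n,0,\ldots,0)$ and use the planted indices. The first
coordinate of the $j$th error has mean
$\sqrt n(1-p_{[j]}+\sum_{i\le j}p_iq_i)$. It has independent increments of
total variance at most $5$. The other coordinates have mean squared norm
$(n-1)p_{[j]}(1-p_{[j]})$. By the maximal inequalities above, with
probability $0.9$ the planted indices witness
$\Phi(\yv_0)\le\Phi_0:=\sqrt n\sum_ip_iq_i+C$.

Let $\Upsilon$ be the planted density of the dictionaries relative to the
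null law. It is the average of $e^{L_{[k]}}$ over all index tuples, with
weights $\prod_iw_i(s_i)$. Group the tuples by the set $A$ on which they
agree with $S$. This shows that $\Xi$ is the conditional mean of $\Upsilon$
given the $g_{is}$, $S$, and the $\bv_i$. By Markov's inequality, the event
$\{\Phi(\yv_0)\le\Phi_0,\ \Upsilon\le2e^\Lambda\}$ has planted probability
at least $1/4$. Its null probability is then at least $e^{-\Lambda}/8$.

Under the null law, $\Phi(\yv_0)$ is a $1$-Lipschitz function of the
standard Gaussian vectors $\phiv_i(s)/\sqrt{p_i}$. Gaussian concentration
gives $\E\Phi(\yv_0)\le\Phi_0+C\sqrt{\Lambda+1}$ and
$\mathrm{Var}\,\Phi(\yv_0)\le1$. The null law is rotation invariant, $\Phi$
is $1$-Lipschitz in $\yv$, and $\E(\|\Yv\|-\sqrt n)^2\le2$. So the positive
part of $\Phi(\Yv)$ has $L^2$ norm at most $\Phi_0+C\sqrt{\Lambda+1}$. Fix
dictionaries for which this bound holds, and apply Minkowski's inequality.
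\end{IEEEproof}
\medskip

To bound $\Xi$ we repeatedly use Markov's inequality, the independence of
$(\omega_i)$ and $(L_A)$, and the inequality
$\sum e^{x}\le(\sum e^{\theta x})^{1/\theta}$ for $0<\theta\le1$.

\subsection{The upper bound in Theorem~\ref{thm:last}}

Let $\e<\alo/3$, $a_0=M^{-\alo+\e}$, and $\eta=M^{\e}a_0$. Take equal
$p_i$, with sum $P$ given by $1-P=D_ke^{2\eta}$. As $n$ and then $M$ tend
to infinity, $v_i\to v$ and $v_i/(1-P)\to u$. Since
$uv=(\sinh R/R)^2\ge1$,
\begin{equation}\label{eq:alpha}
\alo=\max_{0\le\theta\le1}\bigl[\theta-v\theta(1+\theta)\bigr]
\le\frac{(1-v)^2}{4v}\le\frac{(u-1)^2}{4u}.
\end{equation}
Let $\theta_0$ be the maximizer. By \eqref{eq:w1},
$q_i\le\E e^{\theta_0\omega_i}\le a_0$. Fix a small $a_1=a_1(R,\e)>0$, and
split $\Xi$ according to $a=|A|/k$.

\begin{enumerate}
\item[(a)] $a\le a_0$. By \eqref{eq:L1}, this part has mean at most
$e^{Cna_0^2}$.

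\item[(b)] $a_0<a\le a_1$. Here $np_A^2\le Ca_1m|A|$, so \eqref{eq:w1} and
\eqref{eq:L1} give $\E e^{\theta_0T_A}\le M^{-(\alo-\e/2)|A|}$. There are
at most $(e/a_0)^j$ such sets of size $j$. Hence
$\E\sum e^{\theta_0T_A}\le\sum_{j\ge1}(eM^{-\e/2})^j\le0.01$.

\item[(c)] $a_1<a<1-a_1$. The function
$\psi(a)=akm/n+\frac12\log(1-aP)$ is nonnegative at $0$ and $1$, and
$\psi''\le-P^2/2$. So $\psi(a)\ge ca_1$. For $\theta\le1/4$, \eqref{eq:w1}
and \eqref{eq:L2} give
\[
\log\E e^{\theta T_A}\le k\log17-\theta n\psi(a)+C\theta^2n .
\]
Take $\theta$ to be a small multiple of $a_1$. There are at most $2^k$
sets and $k\le nR/m$, so $\E\sum e^{\theta T_A}\le0.01$.

\item[(d)] $a\ge1-a_1$. Let $B=[k]\setminus A$ and $\theta=(u-1)/(2u)$.
For $A'=[k]$ the variance in \eqref{eq:L2} is
\[
\sigma^2=\frac{P^2-p_A^2}{2}+\frac{p_A^2\,p_B}{1-p_A}
\le\frac{p_BP}{1-P}.
\]
Also $h'(P)=P/(1-P)$ and $np_B/2=v_im|B|$. By \eqref{eq:w1},
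\eqref{eq:L2}, and \eqref{eq:alpha},
\[
\E e^{\theta(T_A-T_{[k]})}
\le M^{(\theta-u\theta(1-\theta)+\e)|B|}\le a_0^{|B|},
\]
because $a_1$ is small and $M$ is large. The sum over $B$ is at most
$e^{ka_0}$. By \eqref{eq:prefix}, with probability $0.98$,
\[
\log\sum e^{T_A}\le-n\eta+C\sqrt n+(ka_0+5)/\theta\le0 .
\]
\end{enumerate}

Thus Lemma~\ref{lem:cover} applies with $\Lambda=Cna_0^2+C$. It gives
$\Dlast\le C(\eta+n^{-1/2})$, which is at most $M^{-\alo+3\e}$ for large
$M$ and $n$. Since $\e$ is arbitrary, the bound follows.

\subsection{The upper bound in Theorem~\ref{thm:all}}

For bounded $m$, the all-zero code suffices. Otherwise we use the powers
$D_{i-1}-D_i$ of the greedy method, except that the first few are lowered.
This creates a reserve of order $n/m$ nats, which serves all later stages.

Let $\Gamma$ be a large constant, on which $c$ and $C$ do not depend, and
let $m_0(R,\Gamma)\le m\le\sqrt n$. Put
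\[
\nu=n/m^{3/2},\qquad j_0=\lceil\Gamma\nu\rceil,\qquad i^*=\max(i,j_0),\qquad
p_i=D_{i^*-1}-D_{i^*}.
\]
The $v_i$ are nonincreasing, $v_i\ge c$, and
\begin{equation}\label{eq:z}
z_i:=\sqrt m(1-v_i)\ge ci^*/\nu,\qquad
\sqrt m\,|v_i-v_j|\ge c|i^*-j^*|/\nu .
\end{equation}
Moreover, $1-p_{[j]}=D_j+\delta_j$, where $\delta_j$ is within constant
factors of $(m/n)^2j_0\min(j,j_0)$. In particular,
$\delta_j\le C\Gamma^2/m$.

Let $(\Gamma m)^{-1/2}\le\theta\le1$. Splitting \eqref{eq:w2} at
$|\ell-m|=z_i\sqrt m/2$ gives
\[
\E e^{\theta\omega_i}\le\frac{Ce^{-z_i^2/16}}{\theta\sqrt m}
+16e^{-\theta\sqrt m\,z_i/2}+M^{-2}.
\]
Sum this using \eqref{eq:z}. With $y=\theta\sqrt m\,\Gamma\ge\sqrt\Gamma$,
\begin{equation}\label{eq:sumw}
\sum_i\E e^{\theta\omega_i}
\le\frac{C\nu}{\theta\sqrt m}\bigl(\Gamma e^{-c\Gamma^2}+(1+y)e^{-cy}\bigr)
+\frac{k}{M^2}\le\frac{\eta\,n}{\theta m^2},
\end{equation}
where $\eta<1$ can be made arbitrarily small by the choice of $\Gamma$. The
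case $\theta=1$ gives $\sum_ip_iq_i\le2/m$. We split $\Xi$ according to
$j=|A|$.

\begin{enumerate}
\item[(a)] $j\le n/m^2$. Here $p_A\le2/m$, so this part has mean at most
$e^{Cn/m^2}$.

\item[(b)] $n/m^2<j\le\sqrt\Gamma\,\nu$. Take $\theta=n/(jm^2)$, which lies
in the range above. Then $\theta np_A^2\le4j$, so \eqref{eq:L1} and
\eqref{eq:sumw} give
\[
\E\sum_{|A|=j}e^{\theta T_A}\le e^{Cj}(\eta j)^j/j!\le1000^{-j}.
\]
With probability $0.99$, this part is at most $\sum_j2^{-j}\le1$.

\item[(c)] $j>\sqrt\Gamma\,\nu$. Take $\theta=m^{-1/2}$ and compare $A$
with $[j]$. Since $p_A\le p_{[j]}$, the mean in \eqref{eq:L2} is
nonpositive, and the other term is at most $C|A\triangle[j]|$. The sets
$A\setminus[j]$ and $[j]\setminus A$ have equal sizes, so \eqref{eq:w1}
gives
\[
\E e^{\theta(T_A-T_{[j]})}\le\prod_{i\in A\triangle[j]}
Ce^{-\sqrt m|v_i-v_j|}.
\]
By \eqref{eq:z}, the sum over $A$ is at most
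$\prod_i(1+Ce^{-c|i^*-j^*|/\nu})\le e^{C\Gamma\nu}$. Also
$\frac n2\log(1+\delta_j/D_j)\ge c\Gamma^{3/2}n/m$. Using
\eqref{eq:prefix}, with probability $0.98$, for all these $j$,
\[
\log\sum_{|A|=j}e^{T_A}\le-c\Gamma^{3/2}\frac nm+C\sqrt n
+\sqrt m\bigl(C\Gamma\nu+\log(100k)\bigr)\le-\frac nm .
\]
The last step uses $\sqrt m\,\nu=n/m\ge\sqrt n$ and the choice of $\Gamma$.
The sum over $j$ is at most $ke^{-n/m}\le1$.
\end{enumerate}

Lemma~\ref{lem:cover} applies with $\Lambda=Cn/m^2+C$ and yields
$\Dall\le C\Gamma^2/m$.

\section{Duality with the Gaussian Multiple Access Channel}

Jeong and Kim~\cite{JK} compare successive refinement with successive
cancellation, and regard the analogy as mainly conceptual. For additive
codes, one direction of the duality can be stated as an inequality.

Let $\varphi$ be the density of $N(0,DI_n)$. For a finite list $\Ac$ of
vectors, with repetitions allowed, let $P_e(\Ac)$ be the least average
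error probability of $\Ac$ as a channel code under this noise. Then
\[
W(\Ac):=\int\max_{a\in\Ac}\varphi(\xv-a)\,d\xv=|\Ac|\,(1-P_e(\Ac)).
\]
This is a version of the Wills functional~\cite{Vitale}. Let $\Ac+\Bc$ be
the list of all $|\Ac||\Bc|$ sums.

\begin{lemma}\label{lem:wills}
$W(\Ac+\Bc)\le W(\Ac)\,W(\Bc)$.
\end{lemma}
\medskip

In other words, a joint decoder for a Gaussian multiple access channel is
right about all users with probability at most the product of their
single-user success probabilities. Gaussian interpolation was used for this
functional by Mourtada~\cite{Mourtada}. We include a proof and claim no
priority for the lemma.

\begin{IEEEproof}
Scale so that $D=1$. Then
$W(\Ac)=\E\exp\max_a(\ip{\Gv}{a}-\|a\|^2/2)$ for a standard Gaussian vector
$\Gv$. For $t\in[0,1]$, let $\Gv_1,\Gv_2$ be jointly Gaussian standard
vectors with $\E\,\Gv_1\Gv_2^T=tI_n$. Put
\[
X_{ab}=\ip{\Gv_1}{a}+\ip{\Gv_2}{b}-\tfrac12\|a\|^2-\tfrac12\|b\|^2
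-t\ip ab .
\]
The quantity $\E\exp\max X_{ab}$ equals $W(\Ac)W(\Bc)$ at $t=0$ and
$W(\Ac+\Bc)$ at $t=1$. For $\beta>1$, let
$F=(\sum e^{\beta X_{ab}})^{1/\beta}$ and
$\mu_{ab}=e^{\beta X_{ab}}/F^\beta$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E F=\frac{\beta-1}2\,\E\Bigl[F\sum_{a,a',b,b'}
\mu_{ab}\,\mu_{a'b'}\ip{a-a'}{b-b'}\Bigr].
\]
Pair each term with the one obtained by swapping $b$ and $b'$. With
$z=\ip{a-a'}{b-b'}$, the two terms add up to
$\mu_{ab'}\mu_{a'b}\,z(e^{-\beta tz}-1)\le0$. So $\E F$ is nonincreasing in
$t$. Let $\beta\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{thm:dual}
Suppose an additive code has $d_k\le D_k(1+2\rho/n)$. For every orthogonal
projection $\Pi$ of rank $n-r$, with noise variance $D=D_k$,
\[
\sum_{i=1}^kP_e(\Pi\Cc_i)\le\rho+r(R+1/2).
\]
\end{theorem}

\begin{IEEEproof}
Work in the range of $\Pi$ and let $\Ac=\Pi\Cc_1+\cdots+\Pi\Cc_k$.
Integrating against the law of $\Pi\Yv$ and applying Jensen's inequality,
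\[
W(\Ac)\ge D^{-(n-r)/2}\,
\E\exp\Bigl(\frac{\|\Pi\Yv\|^2}2-\frac{\|\Pi\Zv_k\|^2}{2D}\Bigr)
\ge M^ke^{-\rho-r(R+1/2)}.
\]
By Lemma~\ref{lem:wills}, $W(\Ac)\le M^k\exp(-\sum_iP_e(\Pi\Cc_i))$.
\end{IEEEproof}
\medskip

The case $r=0$ is the statement in the abstract. The projection is needed
because a source code has no power constraint. Its atoms may have large
components that make them easy to tell apart, and that the encoder arranges
to cancel.

\section{Lower Bounds on the Distortion}

Suppose $d_j\le D_j(1+2\rho/n)$, and let ``unif'' denote a uniform law.
Since $H(S_{[j]})+h(\Yv|S_{[j]})\ge h(\Yv)$, where $h$ now denotes
differential entropy,
\begin{equation}\label{eq:kl}
\KL\bigl(P_{S_{[j]},\Zv_j}\,\big\|\,{\rm unif}\times N(0,D_jI_n)\bigr)
\le\frac n2\Bigl(\frac{d_j}{D_j}-1\Bigr)\le\rho .
\end{equation}
Both proofs start from this fact. We also use the Donsker--Varadhan
inequality $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.

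\subsection{The lower bound in Theorem~\ref{thm:last}}

The first ingredient is the classical reliability bound for the Gaussian
channel of unlimited bandwidth~\cite{SGB,Wyner}. We recall its proof in the
form needed here.

\begin{lemma}\label{lem:sgb}
Fix $u>1$ and $\eta>0$. In any dimension, a list of at least $\eta M$
vectors in a ball of squared radius $2umD$ has $P_e\ge M^{-\ahi(u)-o(1)}$
as $M\to\infty$.
\end{lemma}

\begin{IEEEproof}
Take $D=1$, center the ball at the origin, and let $Q$ be the Gaussian tail
function. The channel output is equivalent to two independent looks at
scaled copies of the code, with energies at most $2u_1m$ and $2u_2m$, where
$u_1=\min(u,4)$ and $u_2=u-u_1$. Let $l=\lceil m\rceil$. Among any $l+1$
words, two are within squared distance $4u_2m(1+1/l)$ in the second look.
So for each value of the first look, at most $l$ words have conditional
error probability below $\pi=Q(\sqrt{u_2m(1+1/l)})$.

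For each word, consider the set of first looks for which it is one of
these. The standard Gaussian measures of these sets sum to at most $l$, so
half of them are at most $2l/(\eta M)$. The Neyman--Pearson lemma gives
\[
P_e\ge\frac\pi2\,Q\Bigl(\sqrt{2u_1m}-Q^{-1}\bigl(2l/(\eta M)\bigr)\Bigr)
=M^{-u_2/2-(\sqrt{u_1}-1)^2-o(1)}. \eqno\IEEEQEDhere
\]
\end{IEEEproof}
\medskip

The second ingredient confines the cancellation between atoms to a subspace
of dimension $O(\rho)$. Its Fourier step follows Hal\'asz~\cite{Halasz}.

\begin{lemma}\label{lem:energy}
Suppose $\KL(P_S\|{\rm unif})\le\rho$ and $\E\|\Yvh_k\|^2\le{\cal E}$,
where $\rho,{\cal E}>0$. Let $\eta\in(0,1)$ and
$\lambda=2\rho/(\eta{\cal E})$. Then there is an orthogonal projection
$\Pi$, of rank at least $n-25\rho/\eta^5$, such that
\[
(1-\eta)\sum_i\E\bigl[1-e^{-\lambda\|\Pi(\phiv_i-\phiv_i')\|^2/2}\bigr]
\le(1+\eta)\lambda{\cal E},
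\]
where $\phiv_i,\phiv_i'$ are independent uniform elements of $\Cc_i$.
\end{lemma}

\begin{IEEEproof}
Put $b=(1+\eta)\lambda{\cal E}/2=\rho+\lambda{\cal E}/2\le2\rho/\eta$ and
\[
\Psi(\xv)=\frac12\sum_i\E\bigl[1-\cos\bigl(\sqrt\lambda\,
\ip{\xv}{\phiv_i-\phiv_i'}\bigr)\bigr].
\]
Let $\Gv$ have the standard Gaussian law $\gamma$, and take the $\phiv_i$
independent. By the Donsker--Varadhan inequality and
$|z|\le e^{-(1-|z|^2)/2}$,
\[
e^{-b}\le\E e^{-\lambda\|\sum_i\phiv_i\|^2/2}
=\E\prod_i\E\bigl[e^{\sqrt{-1}\sqrt\lambda\ip{\Gv}{\phiv_i}}\,\big|\,\Gv\bigr]
\le\E e^{-\Psi(\Gv)} .
\]
So the law $\mu\propto e^{-\Psi}\gamma$ satisfies
$\KL(\mu\|\gamma)+\E_\mu\Psi\le b$.

Let $\tau=2\eta^4/25$. Starting from the zero subspace $F$, add a direction
to $F$ whenever this raises the divergence between the marginals of $\mu$
and $\gamma$ on $F$ by more than $\tau$. The process stops with
$\dim F\le b/\tau\le25\rho/\eta^5$. Let $\Pi$ project onto $F^\perp$. Under
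$\mu$, for any unit vector in $F^\perp$, consider the conditional law of
the corresponding coordinate given the component in $F$. By the chain rule
and Pinsker's inequality, its total variation distance $\delta$ from
$N(0,1)$ satisfies $\E\delta\le\sqrt{\tau/2}$.

For $G\sim N(0,1)$, let $f=1-\cos(a+tG)$ and $\varrho=e^{-t^2/2}$. Then
\[
\E f=1-\varrho\cos a\ge1-\varrho,\qquad
\mathrm{Var}f=\tfrac12(1-\varrho^2)(1-\varrho^2\cos2a)\le4(\E f)^2 .
\]
By Cauchy--Schwarz, changing the law of $G$ by $\delta$ in total variation
lowers $\E f$ by at most $\sqrt{5\delta}\,\E f$. Since
$\E\sqrt{5\delta}\le\eta$, for every vector $\yv$,
\[
\E_\mu[1-\cos\ip{\xv}{\yv}]\ge(1-\eta)\bigl(1-e^{-\|\Pi\yv\|^2/2}\bigr).
\]
Substitute this into $\E_\mu\Psi\le b$.
\end{IEEEproof}
\medskip

Now suppose that a code has $d_k\le D(1+2\rho/n)$, where $D=D_k$ and
$\rho=\frac n2M^{-\ahi-\e}$. Fix a small $\eta$, and let $M$ and then $n$
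be large. Write $a=\E\|\Yvh_k\|^2/n$ and $b=\E\ip{\Yv}{\Yvh_k}/n$. Then
$d_k=1-b^2/a+(\sqrt a-b/\sqrt a)^2$. Shannon's converse for the best scalar
multiple of $\Yvh_k$ gives $1-b^2/a\ge D$. So
$\sqrt a\le\sqrt{1-D}+\sqrt{d_k-D}$, and Lemma~\ref{lem:energy} applies
with
\[
{\cal E}=(1+\eta)n(1-D)\le(1+2\eta)\,2umDk .
\]
Put $L=\eta/\lambda$, and note that $L/m\to\infty$ as $M\to\infty$. We have
$1-e^{-\lambda x/2}\ge(1-\eta)\lambda\min(x,L)/2$ for $x\ge0$. By the lemma
and Markov's inequality, at least $\eta k/2$ indices $i$ satisfy
\[
\E\min\bigl(\|\Pi(\phiv_i-\phiv_i')\|^2,L\bigr)\le(1+O(\eta))\,4umD .
\]

For such an $i$, all but a fraction $O(m/L)$ of $\Pi\Cc_i$ lies within
distance $\sqrt L/2$ of one of its elements. The truncation is inactive on
pairs from this sublist. Its mean squared distance from its centroid is
therefore at most $(1+O(\eta))\,2umD$. By Markov's inequality again, at
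least $\eta M/3$ elements of $\Pi\Cc_i$ lie in a ball of squared radius
$(1+O(\eta))\,2umD$. Since $\ahi$ is continuous, Lemma~\ref{lem:sgb} gives
$P_e(\Pi\Cc_i)\ge M^{-\ahi-\e/2}$ if $\eta$ is small enough.
Theorem~\ref{thm:dual} now says that
\[
\frac{\eta k}2\,M^{-\ahi-\e/2}
\le\Bigl(1+\frac{25(R+1/2)}{\eta^5}\Bigr)\frac n2\,M^{-\ahi-\e}.
\]
As $k=\lfloor nR/\log M\rfloor$, this is false for large $M$. This
completes the proof of Theorem~\ref{thm:last}.

\subsection{The lower bound in Theorem~\ref{thm:all}}

From here on $C$ and $O(\cdot)$ denote absolute constants, and
$\|\Xv\|_2^2=\E\|\Xv\|^2$. The following statement involves only
$\lceil\sqrt m\rceil$ of the partial sums.

\begin{lemma}\label{lem:main}
There are absolute constants $\kappa,r_0,m_0>0$ with the following
property. Let $m\ge m_0$ and $N=\lceil\sqrt m\rceil$. Consider an additive
code with $k=NK$ stages, where $K$ is a positive integer and
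$r=km/n\le r_0$. Put $\rho=\kappa k$. Then $d_j>D_j(1+2\rho/n)$ for some
$j\in\{K,2K,\ldots,k\}$.
\end{lemma}
\medskip

To deduce the theorem, first merge consecutive stages if $m<m_0$. This
gives an additive code with stage size $m'\in[m_0,2m_0]$. Otherwise let
$m'=m$. Keep the first $NK$ stages, where $N=\lceil\sqrt{m'}\rceil$ and
$K=\lfloor\min(R,r_0)n/(m'N)\rfloor$. Since $m\le\sqrt n$, we have
$NK\ge\min(R,r_0)n/(2m')$ for large $n$. Hence
$\Dall\ge\kappa\min(R,r_0)/m'\ge c/\log M$.

We prove the lemma by contradiction, so assume $d_j\le D_j(1+2\rho/n)$ at
all multiples $j$ of $K$. Divide $[k]$ into $N$ {\em windows}
$J=\{s+1,\ldots,t\}$ of length $K$. We first show that a random half of a
window is almost as good as Shannon's bound permits. We then correlate the
choice of the half with the final error, and obtain something better than
the bound permits.

\medskip
\noindent{\em Step 1: Two correlation inequalities.}
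Call a random vector $\Xv$ {\em $a$-tame} if it can be written as
$\Xv=\Xv_0+\xiv$, where
$\E e^{\ip{\yv}{\Xv_0}}\le e^{a^2\|\yv\|^2/2}$ for all $\yv$, and
$\|\xiv\|_2^2\le2a^2\rho$. Conditional expectation preserves this property,
so $\Xv_0$ and $\xiv$ may be taken to be functions of $\Xv$. By H\"older's
inequality, the sum or difference of an $a$-tame and a $b$-tame vector is
$(a+b)$-tame. Applying Donsker--Varadhan to a multiple of
$\ip{\Xv_0}{\Xv'}$ shows, for any $\Xv'$, that
$|\E\ip{\Xv_0}{\Xv'}|\le a\|\Xv'\|_2\sqrt{2I(\Xv;\Xv')}$. Hence
\begin{equation}\label{eq:t1}
|\E\ip{\Xv}{\Xv'}|\le a\|\Xv'\|_2
\bigl(\sqrt{2I(\Xv;\Xv')}+\sqrt{2\rho}\bigr).
\end{equation}
Suppose both vectors are $O(1)$-tame and $I(\Xv;\Xv')\le2\rho$. Then
\eqref{eq:t1} for the pair $(\Xv',\xiv)$ gives
$|\E\ip{\xiv}{\Xv'}|\le C\rho$, so
\begin{equation}\label{eq:t2}
|\E\ip{\Xv}{\Xv'}|\le C\bigl(\|\Xv'\|_2\sqrt{I(\Xv;\Xv')}+\rho\bigr).
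\end{equation}

Talagrand's inequality~\cite{Talagrand} states that the squared Wasserstein
distance from a law to $N(0,DI_n)$ is at most $2D$ times its divergence
from $N(0,DI_n)$. Apply it conditionally on $S_{[j]}$, using \eqref{eq:kl}.
At each window endpoint $j$, we get
\begin{equation}\label{eq:couple}
\Zv_j=\sqrt{D_j}\,\Gv_j+\xiv_j,\qquad\|\xiv_j\|_2^2\le2\rho,
\end{equation}
with $\Gv_j$ standard Gaussian and independent of $S_{[j]}$. In particular,
$\Zv_j$ is $1$-tame.

\medskip
\noindent{\em Step 2: Keeping a random half.}
For a window $J$, define
\[
\iota_J=Km-H(S_J\,|\,S_{t+1},\ldots,S_k,\Zv_k),\qquad
e_J=\sqrt{\iota_JKm}+\rho .
\]
By the chain rule and \eqref{eq:kl}, $\sum_J\iota_J\le\rho$. Thus
\begin{equation}\label{eq:eJ}
\sum_Je_J\le\sqrt{N\rho Km}+N\rho\le3\sqrt\kappa\,k\sqrt m .
\end{equation}
Both $I(\Zv_t;S_J)$ and $I(S_A;S_B)$, for any partition $J=A\cup B$, are at
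most $\iota_J$.

Let $\Vv=\Vv(S_J)=\sum_{i\in J}\phiv_i(S_i)$. It equals $\Zv_s-\Zv_t$, so
it is $2$-tame. We have
\[
\|\Vv\|_2^2=\|\Zv_s\|_2^2-\|\Zv_t\|_2^2-2\E\ip{\Zv_t}{\Vv}.
\]
Also $nD_j\le\|\Zv_j\|_2^2\le nD_j+2\rho$, $n(D_s-D_t)\le2Km$, and
$\rho\le Km$. So \eqref{eq:t1} gives $\|\Vv\|_2^2\le CKm$, and then
\eqref{eq:t2} gives
\begin{equation}\label{eq:V}
\|\Vv\|_2^2=n(D_s-D_t)+O(e_J).
\end{equation}

For a partition $J=A\cup B$, let $\Fv_B=\E[\Vv|S_B]$ and
$\Fv_A=\E[\Vv|S_A]$. We claim that
\begin{equation}\label{eq:split}
\|\Fv_A\|_2^2+\|\Fv_B\|_2^2=\|\Vv\|_2^2+O(e_J).
\end{equation}
We use conditionally independent resampling, as in~\cite{Tao}. Given $S_J$,
draw $S_A'$ from the law of $S_A$ given $S_B$, and independently draw
$S_B'$ from the law of $S_B$ given $S_A$. Because the code is additive,
\[
\Vv':=\Vv(S_A',S_B')=\Vv(S_A',S_B)+\Vv(S_A,S_B')-\Vv(S_A,S_B).
\]
Each of the three terms has the law of $\Vv$. Hence $\Vv'$ is $6$-tame,
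$\|\Vv'\|_2\le3\|\Vv\|_2$, and
\[
\E\ip{\Vv}{\Vv'}=\|\Fv_B\|_2^2+\|\Fv_A\|_2^2-\|\Vv\|_2^2 .
\]
On the other hand,
\[
I(S_J;S_A',S_B')\le H(S_A)+H(S_B)-H(S_A|S_B)-H(S_B|S_A)\le2\iota_J .
\]
So \eqref{eq:split} follows from \eqref{eq:t2}.

Now let $\Bc$ be a uniform random subset of $[k]$, independent of
$(\Yv,S)$. Write $\Fv_J$ for $\Fv_B$ with $B=\Bc\cap J$. This is a
$2$-tame function of $(B,S_B)$. Since $B$ and $J\setminus B$ have the same
law, \eqref{eq:V} and \eqref{eq:split} give the first identity below. The
second then follows from $\E\ip{\Vv}{\Fv_J}=\|\Fv_J\|_2^2$ and from
\eqref{eq:t2} for the pair $(\Zv_t,\Fv_J)$:
\begin{equation}\label{eq:half}
\|\Fv_J\|_2^2=\frac n2(D_s-D_t)+O(e_J),\qquad
\|\Zv_s-\Fv_J\|_2^2=\frac n2(D_s+D_t)+O(e_J).
\end{equation}
Put $\Uv=\sum_J(\Fv_J-\E[\Fv_J|S])$. The summands are independent given
$S$. So for small $\kappa$, \eqref{eq:eJ} and \eqref{eq:half} yield
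\begin{equation}\label{eq:U}
\|\Uv\|_2^2\le\sum_J\|\Fv_J\|_2^2\le2km,\qquad
\sum_J\|\Fv_J\|_2^2\ge(1-r-C\sqrt\kappa)\,km .
\end{equation}

\medskip
\noindent{\em Step 3: What Shannon's converse allows.}
Consider any joint law of $(\Yv,S,\Bc)$ that leaves the laws of $(\Yv,S)$
and $(S,\Bc)$ unchanged. Thus $\Bc$ is still independent of $S$, but not
necessarily of $\Yv$. The estimate $\Yvh_s+\Fv_J$ has entropy at most
$sm+Km/2+K\log2$. By Shannon's converse, under the new law,
\[
\|\Zv_s-\Fv_J\|_2^2\ge n\sqrt{D_sD_t}-2K .
\]
Since $\Zv_s-\Zv_k$ is a function of $S$, the left side equals its value in
\eqref{eq:half} minus $2\E\ip{\Zv_k}{\Fv_J-\E[\Fv_J|S]}$. Sum over the
windows, using $\sqrt{D_s}-\sqrt{D_t}\le Km/n$ and \eqref{eq:eJ}:
\begin{equation}\label{eq:upper}
2\E\ip{\Zv_k}{\Uv}\le\sum_J\Bigl(\frac{K^2m^2}{2n}+2K+Ce_J\Bigr)
\le C\bigl(r+m^{-1/2}+\sqrt\kappa\bigr)k\sqrt m .
\end{equation}

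\medskip
\noindent{\em Step 4: A coupling that violates \eqref{eq:upper}.}
This step is an information-constrained form of Sudakov minoration; see
\cite{Liu} for related inequalities. Fix a small absolute constant $\e>0$,
and put $\tau_0=\e/m$. Let $(\Tv_\tau)_{\tau\le\tau_0}$ be $\tau\Uv$ plus
an independent standard Brownian motion. Let $\Bc'$ be a conditionally
independent copy of $\Bc$ given $(S,\Tv)$, and define $\Fv_J',\Uv'$ from
$(S,\Bc')$. The Gaussian channel bound and \eqref{eq:U} give
\begin{equation}\label{eq:info}
I(\Bc;\Bc'|S)\le I(\Bc;\Tv|S)\le\tau_0\|\Uv\|_2^2/2\le\e k .
\end{equation}
We claim that, if $\e,\kappa,r,1/m$ are small enough, then
\begin{equation}\label{eq:far}
\|\Uv-\Uv'\|_2^2\ge km/4 .
\end{equation}

First consider one window, and let $B=\Bc\cap J$ and $B'=\Bc'\cap J$. Since
$H(B,B',S_{B\cup B'})\ge m\E|B\cup B'|-\rho$,
\[
I(\Fv_J;\Fv_J')\le I(B,S_B;B',S_{B'})\le m\E|B\cap B'|+2K+\rho .
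\]
Write $\Fv_J=\E[\Zv_s|B,S_B]-\E[\Zv_t|B,S_B]$, with the conditional
expectations taken under the independent law of Step~2. The first term is
$1$-tame. By \eqref{eq:couple}, the second has $L^2$ norm at most
$\sqrt{2\rho}$. Both are functions of $(B,S_B)$, so \eqref{eq:t1} gives
\[
\E\ip{\Fv_J}{\Fv_J'}\le\tfrac12\|\Fv_J\|_2^2+m\E|B\cap B'|+2K+\rho
+C\sqrt{\rho Km}.
\]
By \eqref{eq:info}, Donsker--Varadhan, and Hoeffding's lemma,
$\E|\Bc\cap\Bc'|\le(1/4+\sqrt\e)k$. Summing over the windows and using
\eqref{eq:U},
\[
\sum_J\|\Fv_J-\Fv_J'\|_2^2
\ge\bigl(\tfrac12-r-2\sqrt\e-4/m-C\sqrt\kappa\bigr)km\ge0.4\,km .
\]

Next consider the cross terms. Let $\Hv_J$ be the sum of
$\Fv_{J'}-\Fv_{J'}'$ over the windows $J'$ before $J$. The vectors $\Hv_J$
and $\Fv_J-\Fv_J'$ depend on disjoint sets of coordinates of
$(S,\Bc,\Bc')$. Their mutual information is therefore at most the
divergence of $(S,\Bc,\Bc')$ from the uniform law, which is at most
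$(\kappa+\e)k$. Since $\Fv_J-\Fv_J'$ is $4$-tame, \eqref{eq:t1} gives
\[
|\E\ip{\Hv_J}{\Fv_J-\Fv_J'}|\le C\|\Hv_J\|_2\sqrt{(\kappa+\e)k}.
\]
Let $x$ be the largest $L^2$ norm of these partial sums, including the full
sum $\Uv-\Uv'$. Expanding the square gives $x^2\le8km+CNx\sqrt k$, so
$x\le C\sqrt{km}$. The cross terms thus total at most
$C\sqrt{\kappa+\e}\,km$ in absolute value. This proves \eqref{eq:far}.

Let $\hat\Uv_\tau=\E[\Uv\,|\,S,(\Tv_{\tau'})_{\tau'\le\tau}]$. By
\eqref{eq:far}, for all $\tau\le\tau_0$,
\[
\|\Uv-\hat\Uv_\tau\|_2^2\ge\|\Uv-\hat\Uv_{\tau_0}\|_2^2
=\tfrac12\|\Uv-\Uv'\|_2^2\ge km/8 .
\]
By the innovations theorem~\cite{FKK}, conditionally on $S$, the process
$\Tv_\tau-\int_0^\tau\hat\Uv_{\tau'}\,d\tau'$ is a standard Brownian
motion. Let $\Gv$ be its value at $\tau_0$ divided by $\sqrt{\tau_0}$. Then
$\Gv$ is standard Gaussian and independent of $S$, and
\[
\E\ip{\Gv}{\Uv}=\frac1{\sqrt{\tau_0}}\int_0^{\tau_0}
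\|\Uv-\hat\Uv_\tau\|_2^2\,d\tau\ge\frac{\sqrt\e}8\,k\sqrt m .
\]
The pair $(S,\Gv)$ has the same law as $(S,\Gv_k)$ in \eqref{eq:couple}.
Glue the laws of $(\Bc,S,\Gv)$ and $(\Yv,S,\Gv_k)$ along this pair. The
result is a law allowed in Step~3, and under it
\[
\E\ip{\Zv_k}{\Uv}\ge\sqrt{D_k}\,\E\ip{\Gv}{\Uv}-\sqrt{2\rho}\,\|\Uv\|_2
\ge\Bigl(\frac{\sqrt\e}{16}-2\sqrt\kappa\Bigr)k\sqrt m .
\]
With $\e$ fixed, this contradicts \eqref{eq:upper} once $\kappa$, $r_0$,
and $1/m_0$ are small enough. This proves Lemma~\ref{lem:main} and
Theorem~\ref{thm:all}.

\end{document}
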